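# Model-Based Reinforcement Learning with Shared Randomness Has a Sharp Dependence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Kakade and Yang showed that planning in the empirical model of a discounted MDP yields an $\epsilon$-optimal policy from $\widetilde O(H^3/\epsilon^2)$ samples per state-action pair, where $H=1/(1-\gamma)$. Their absorbing MDP argument needs the samples at different states to be independent. This fails when a simulator reuses its random seeds. We determine how far the hypothesis can be weakened.

If each state shares randomness with at most $K$ states, the worst-case sample complexity of the plug-in policy is, up to logarithmic factors,

$$\frac{H^3}{\epsilon^2}+\min\Big\{\sqrt{\frac{KH^3}{\epsilon}},\ \frac{H^3}{\epsilon}\Big\}.$$

The original rate therefore survives exactly when $\epsilon\lesssim1$ or $K\lesssim(H/\epsilon)^3$. We also show that $k$-wise independence, for any fixed $k$, offers no protection. The lower bounds come from MDPs whose Bellman equations test whether a transition occurred in the data. The upper bound shows that a finite MDP can remember only a few of these transitions at a time.

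## 1 Introduction

How much independence does model-based planning need? In the generative model setting, a learner draws $N$ next states at each state-action pair. The plug-in approach then solves the MDP defined by their empirical frequencies. Agarwal, Kakade and Yang (2020) proved that $N=\widetilde O(H^3/\epsilon^2)$ suffices for $\epsilon\le\sqrt H$. Li et al. (2020) reached every $\epsilon\le H$ by perturbing the rewards, and Zurek and Chen (2024) removed the perturbation. Zurek and Chen (2026) then matched the nonadaptive minimax rate up to a constant.

The rate is thus settled, but all of these results assume independent samples across states. A simulator is usually a function $s'=f(s,a,\xi)$ of a seed $\xi$, and it is common to use the same seeds at many states, as in the method of common random numbers (see Ng and Jordan, 2000). When $\xi$ is recorded data, such as past demand, each record serves every state.

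The value estimates of Azar et al. (2013) tolerate such sharing, because their proof only takes a union bound over state-action pairs. It is natural to hope that the policy guarantee tolerates it too. We show that it does not, and we find the amount of sharing at which it breaks.

### 1.1 Our Contributions

Call a sampler *$K$-local* if the draw at each state is independent of the draws at all but $K$ states, counting the state itself. Independent sampling has $K=1$. Every sampler is $K$-local when $K$ is the number of states. We prove matching bounds for every $K$.

| Sampler | Samples per pair | $\epsilon$-range | Reference |
|---|---|---|---|
| Independent | $H^3/\epsilon^2$ suffice | $(0,\sqrt H]$ | Agarwal et al. (2020) |
| Independent | $H^3/\epsilon^2$, tight | $(0,cH]$ | Zurek and Chen (2024, 2026) |
| $K$-local | $H^3/\epsilon^2+\min\{\sqrt{KH^3/\epsilon},H^3/\epsilon\}$, tight | $(0,cH]$ | This work |
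| Arbitrary, or $k$-wise independent | $H^3/\epsilon^2+H^3/\epsilon$, tight | $(0,cH]$ | This work |

*Table 1: Sample complexity of the plug-in policy, ignoring logarithms and treating $k$ as a constant.*

At $\epsilon=\sqrt H$, the end of the range of Agarwal et al., their sample size $H^2$ remains enough up to $K\approx H^{3/2}$. Unrestricted sharing requires $H^{5/2}$. At $\epsilon=cH$, sharing can cost a full factor of $H$.

The upper bound is also stronger than direct extensions of earlier arguments. Making $K$ states absorbing multiplies the bound of Agarwal et al. by $K$. Combining a value estimate with the greedy policy bound of Singh and Yee (1994) gives $H^5/\epsilon^2$.

With fully shared seeds, the plug-in approach is the sample average approximation of stochastic control. Chen, Isik and Milz (2026) give limit theorems for its values. Keehan et al. (2025) and Ramani (2026) study its out-of-sample behavior. Wan et al. (2024) bound the regret of a plug-in method in terms of the effective dimension of the noise. We are not aware of earlier bounds that identify the dependence on the amount of sharing.

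## 2 Setting

**Markov Decision Process.** An MDP has $S$ states, $A$ actions, a kernel $P$, known rewards $r(s,a)\in[0,1]$, and a discount factor $\gamma\in[1/2,1)$. Policies are stationary and deterministic. We write $V^\pi$ and $V^\star$ for the value of $\pi$ and the optimal value. All norms are sup norms, and the *loss* of $\pi$ is $\|V^\star-V^\pi\|$.

**Generative Model.** A *sampler* is a random map $F$ from state-action pairs to states with $\Pr(F(s,a)=s')=P(s'\mid s,a)$. We identify $F$ with its zero-one transition matrix. The learner receives independent copies $F_1,\dots,F_N$ and forms

$$\widehat P=\frac1N\sum_{i=1}^NF_i.$$

Each row of $\widehat P$ has the same law as under independent sampling. The sampler is *$K$-local* if every state $s$ lies in a set $\Gamma(s)$ of at most $K$ states such that $F(s,\cdot)$ is independent of $(F(s',\cdot))_{s'\notin\Gamma(s)}$.

**Optimization Oracle.** Let $\widehat M$ be the MDP with kernel $\widehat P$. Its policy values are $\widehat V^\pi$ and its optimal value is $\widehat V$. The planner may return any policy with $\|\widehat V-\widehat V^\pi\|\le\epsilon_{\rm opt}$.

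## 3 Main results

Our first result is a lower bound, which holds even for an exact planner.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $\gamma\ge1/2$, $K\ge1$ and $N\ge\max\{H,1/c\}$, there is an MDP with two actions, at most $2N^4$ states, and a $K$-local sampler such that, with probability at least $c$, every optimal policy of $\widehat M$ has loss at least*

$$c\min\Big\{H,\ \sqrt{\frac{H^3}{N}}+\frac{H^3}{N}\min\Big\{1,\frac{K}{N\log N}\Big\}\Big\}.$$

No MDP or $K$-local sampler is substantially worse.

**Theorem 2.** *Let the sampler be $K$-local, let $\delta\in(0,1)$, and put $L=\log(2SAHN/\delta)$. With probability at least $1-\delta$, every policy with $\|\widehat V-\widehat V^\pi\|\le\epsilon_{\rm opt}$ has loss at most*

$$C\left[\sqrt{\frac{H^3L}{N}}+L^4\Big(\frac{H^2}{N}+\frac{H^3}{N}\min\Big\{1,\frac KN\Big\}\Big)+L^2H\epsilon_{\rm opt}\right],$$

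*where $C$ is an absolute constant.*

For $N\ge H$ we have $H^2/N\le\sqrt{H^3/N}$. The two theorems therefore match up to logarithms, and solving for $N$ gives the third row of Table 1.

The new term has a simple interpretation. One sample can move an empirical value by $H^2/N$. A group of $K$ states can recognize about $K$ of the $N$ samples. This produces a bias of $(H^2/N)\min\{1,K/N\}$ per step, which the learned policy may pay for $H$ steps.

Locality cannot be replaced by limited independence.

**Theorem 3.** *Fix $k\ge2$. Let $H\ge64k$ and $N\ge\max\{H,N_0(k)\}$. There is an MDP with $SA\le N^{O(k^2)}$ and a sampler under which the draws at any $k$ states are mutually independent, such that, with probability at least $3/4$, every optimal policy of $\widehat M$ has loss at least*

$$\min\Big\{\frac H8,\ \frac{H^3}{2048\,kN}\Big\}.$$

These lower bounds concern the plug-in approach. We do not claim them for all algorithms.

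## 4 Analysis

We prove the lower bounds first, from one family of MDPs. We then develop the tools for the upper bound and finish with the proof of Theorem 2.

**Additional Notation.** Inequalities, squares, square roots and absolute values of vectors are componentwise. We write $\lesssim$ for inequality up to an absolute constant, and put $\mathrm{Var}_P(u)=Pu^2-(Pu)^2$. For a vector $v$ on state-action pairs, let $v_\pi(s)=v(s,\pi(s))$. Let $P_\pi$ be the state transition matrix of $\pi$. Define the discounted totals

$$T_\pi(v)=\big\|(I-\gamma P_\pi)^{-1}|v_\pi|\big\|,\qquad \widehat T_\pi(v)=\big\|(I-\gamma\widehat P_\pi)^{-1}|v_\pi|\big\|,\qquad \widehat T=\max_\pi\widehat T_\pi.$$

Each is a seminorm, monotone on nonnegative vectors. By Jensen's inequality, each satisfies $T(\sqrt v)\le\sqrt{H\,T(v)}$.

### 4.1 An MDP that recognizes its own samples

The MDP has a *hub*, a set of *leaves*, a set of *tickets*, and an absorbing *goal*. The reward is $0$ at the hub and leaves, $\rho\in(0,1/2]$ at tickets, and $1$ at the goal. Actions matter only at leaves.

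- The hub moves to a uniformly random leaf with probability $q$, and otherwise stays.
- A leaf has a *return* action, which leads to the hub, and one or more *stop* actions. A stop action is labelled by a set of tickets and moves to a uniformly random member of that set. Its samples are independent of everything else.
- A ticket either *fires*, moving to the goal, or stays.

The sampler will couple the firing of tickets to the move of the hub. Let $c_j$ be the number of samples in which ticket $j$ fires.

Call a leaf *lucky* if it has a stop action whose tickets all have $c_j\ge1$. For $\kappa\in(0,1]$, call a leaf $y$ *$\kappa$-poor* if every stop action $a$ satisfies $\sum_j\widehat P(j\mid y,a)c_j\le1-\kappa$.

**Lemma 4.** *Suppose that $N\ge H$, $q_0\kappa H\ge8$ and $\rho\le q_0\kappa H^2/(64N)$. Suppose that at least $q_0N$ of the hub's samples are lucky leaves, and that all but a fraction $f<1$ of the leaves are $\kappa$-poor. Then every optimal policy of $\widehat M$ has loss at least $\rho H/2-qfH^2$.*

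*Proof.* The empirical value of ticket $j$ is $\rho H+\beta(c_j)$, where

$$\beta(c)=(1-\rho)H\,\frac{\gamma Hc/N}{1+\gamma Hc/N}.$$

Put $\beta=\beta(1)\ge H^2/(8N)$. For integers $c\ge1$ we have $\beta\le\beta(c)\le c\beta$.

In $\widehat M$, consider stopping at lucky leaves and returning elsewhere. From the hub, this reaches a ticket with $c_j\ge1$ in expected time at most $2/q_0$. Since $\gamma^t\ge1-t/H$,

$$\widehat V(\text{hub})\ge\Big(1-\frac2{q_0H}\Big)(\rho H+\beta)\ge\rho H+(1-\kappa/2)\beta.$$

At a poor leaf, stopping is worth at most $\gamma(\rho H+(1-\kappa)\beta)$. So every optimal policy of $\widehat M$ returns there.

Now start at a poor leaf in the true MDP. Stopping earns at least $\gamma\rho H\ge\rho H/2$. The learned policy earns nothing until it reaches a leaf that is not poor, which happens with probability at most $qf$ at each step. Its value is therefore at most $qfH^2$. ∎

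### 4.2 The proofs of Theorems 1 and 3

For Theorem 1, the tickets form a Bloom filter (Bloom, 1970) storing the hub's samples. Optimizers that detect their training data also underlie lower bounds in stochastic convex optimization (Feldman, 2016).

*Proof of Theorem 1.* We give one MDP for each term and take the worse of the two. Throughout, $N$ exceeds a large constant.

**The first term.** This is the usual self-loop example (Azar et al., 2013), with independent sampling. A state with reward $1$ moves to an absorbing zero-reward state with probability $p=1/H$, and otherwise stays. Its value is $v(p)=1/(1-\gamma+\gamma p)$. An initial state chooses between it and an absorbing state of value $v(p+d)$, where $d=c'\sqrt{p/N}\le p$.

The binomial count $N\widehat p$ has variance $Np(1-p)\ge1/2$, and hence bounded kurtosis. For a small absolute $c'$, it follows that $\widehat p>p+d$ with constant probability. The loss is then

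$$\gamma\big(v(p)-v(p+d)\big)\ge H^2d/24\gtrsim\sqrt{H^3/N}.$$

**The second term.** Set

$$\ell=\lceil8\log_2N\rceil,\qquad J=\min\{\lfloor(K-1)/\ell\rfloor,\,64N\},\qquad q=\frac{J}{64N}.$$

If $qH<32$, then $\min\{1,K/(N\log N)\}\lesssim1/H$. The second term is then $O(H^2/N)$, and the first example suffices. So assume $qH\ge32$. In this case $q\gtrsim\min\{1,K/(N\log N)\}$.

Take $N^4$ leaves, $\ell$ tables of $J$ tickets each, and $\rho=\min\{1/2,\,qH^2/(256N)\}$. Each leaf has one stop action, labelled by one ticket from each table.

In a sample where the hub moves to $y$, exactly the tickets in the label of $y$ fire. If the hub stays, none fire. The hub and tickets number at most $K$, and all other states are sampled independently. Thus the sampler is $K$-local.

Let $N_1$ count the samples in which the hub moves. Chernoff bounds give $qN/2\le N_1\le2qN$ with probability at least $0.98$. Every leaf sampled by the hub is lucky.

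With probability at least $1-N^4\ell e^{-N/(3\ell)}$, every stop action gives each of its tickets empirical probability at most $2/\ell$. On this event, a leaf is $\frac12$-poor whenever the counts of its tickets sum to at most $\ell/4$. Let $f$ be the fraction of leaves whose counts sum to more than $\ell/4$.

Choose the labels independently and uniformly, and fix a leaf $y$. Except with probability $N^{-2}$, the leaves sampled by the hub are distinct and differ from $y$. Given such hub samples, the counts of the tickets of $y$ sum to a $\mathrm{Bin}(N_1\ell,1/J)$ variable. If $N_1\le2qN$, its mean is at most $\ell/32$. It then exceeds $\ell/4$ with probability at most $(e/8)^{\ell/4}\le N^{-2}$.

Hence some fixed labelling has

$$\mathbb E\big[f\,\mathbf 1\{N_1\le2qN\}\big]\le2N^{-2}.$$

By Markov's inequality, with probability at least $3/4$ the preceding events hold and $f\le20N^{-2}$. Lemma 4 with $q_0=q/2$ and $\kappa=1/2$ gives loss at least

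$$\frac{\rho H}2-\frac{20qH^2}{N^2}\ge\frac{\rho H}4=\min\Big\{\frac H8,\frac{qH^3}{1024N}\Big\}.\qquad∎$$

For Theorem 3, we hide the hub's move by additive secret sharing.

*Proof of Theorem 3.* Let $Z=N^{k+3}$, $q=1$, $\nu=\log(2k)$ and $\rho=\min\{1/2,H^2/(512kN)\}$. Index the leaves, and each of $k$ tables of tickets, by the integers modulo $Z$. Leaf $y$ has a stop action for every $(u_1,\dots,u_k)$ with sum $y$. Its label contains ticket $u_b$ of table $b$, for each $b$.

In one sample, each ticket fires independently with probability $\nu/Z$. Choose $u_b$ uniformly among the fired tickets of table $b$, or from the whole table if none fired. The hub moves to $\sum_bu_b$.

By symmetry, each $u_b$ is uniform. The states other than the hub are mutually independent, and any $k-1$ of them miss some table. The share from that table makes the hub's move uniform and independent of them. So any $k$ states are independent.

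The following hold with probability tending to one as $N\to\infty$, uniformly in $H$.

1. At least $N/4$ hub samples are lucky. Indeed, in each sample, all tables contain a fired ticket with probability at least $1-ke^{-\nu}=1/2$.
2. No ticket fires twice. The failure probability is at most $kN^2\nu^2/Z$.
3. At most $2\nu N$ tickets fire in each table, by a Chernoff bound.
4. Every stop action gives each of its tickets empirical probability at least $1/(2k)$. The failure probability is at most $kZ^ke^{-N/(8k)}$.

By item 3, the fraction of lucky leaves is at most $(2\nu)^kN^{-3}$. By items 2 and 4, every other leaf is $\frac1{2k}$-poor. Lemma 4 with $q_0=1/4$ gives loss at least $\rho H/4$ for large $N$. ∎

### 4.3 Errors in empirical estimates

We turn to Theorem 2. Put

$$\theta=\min\{1,KL/N\},\qquad\eta=LH^2/N.$$

For a large absolute constant $C_0$, we may assume

$$N\ge C_0L^2H,\qquad\theta\eta\le1/C_0.\tag{1}$$

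Otherwise the claimed bound exceeds $H$ once $C$ is large. In particular, $1/N\le\eta\le H$.

We use the following form of the total variance bound of Azar et al. (2013).

**Lemma 5.** *Let $Q$ be a stochastic matrix and $G=(I-\gamma Q)^{-1}$. If $(I-\gamma Q)u\ge-e$ with $e\ge0$, then*

$$\|G\,\mathrm{Var}_Q(u)\|\le8\|u\|\,(\|u\|+\|Ge\|).$$

*Proof.* Let $d=(I-\gamma Q)u$. Since $|d|\le d+2e$, we have $G|d|\le u+2Ge$. Also,

$$\gamma\mathrm{Var}_Q(u)\le\gamma Qu^2-(\gamma Qu)^2=-(I-\gamma Q)u^2+d\,(u+\gamma Qu).$$

Bound the last product by $2\|u\||d|$, apply $G$, and use $\gamma\ge1/2$. ∎

**Leaving out blocks of samples.** We remove samples in nested blocks, following the stability analyses of Feldman and Vondrák (2019) and Bousquet et al. (2020). The blocks come from a universal hash family (Carter and Wegman, 1979).

Let $n\in[H,2H)$ and $N'\in[N,2N)$ be powers of two. Identify $[N']$ with the field of that size, treating indices above $N$ as dummies. Fix nested additive subgroups $U_m$ of sizes $m=n,2n,\dots,N'$. For $z\ne0$, let $\mathcal B_{z,m}$ be the partition into cosets of $zU_m$.

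There are at most $4N^2$ blocks in all. Write $\mathbb E_z$ for the average over nonzero $z$. Under this average, any two distinct indices share a block of $\mathcal B_{z,n}$ with the same probability $p_0=(n-1)/(N'-1)$.

For a block $B$, let

$$E_B=\frac1N\sum_{i\in B,\ i\le N}(F_i-P).$$

The matrix $\widehat P-E_B$ is a transition kernel that does not depend on the samples in $B$. Let $V_B$ be its optimal value, and put $D_B=V_B-\widehat V$. Note that $V_{[N']}=V^\star$. When $B\in\mathcal B_{z,m}$ and $m<N'$, let $B'$ be the block of $\mathcal B_{z,2m}$ containing $B$.

Apply Bernstein's inequality conditionally on the samples outside $B$, and take a union bound. With probability at least $1-\delta/3$, every block of size $m$ satisfies

$$|E_Bu|\lesssim\frac{\sqrt{mL\,\mathrm{Var}_P(u)}+L\|u\|}{N}\qquad\text{for }u=V_B\text{ and }u=V_B-V_{B'}.\tag{2}$$

For a fixed vector $v$, a fixed pair $(s,a)$ and $t\ge1$, the following hold at $(s,a)$ with probability at least $1-e^{-t}$:

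$$|(\widehat P-P)v|\lesssim\sqrt{\frac{t\,\mathrm{Var}_P(v)}N}+\frac{t\|v\|}N,\qquad\mathrm{Var}_P(v)\lesssim\mathrm{Var}_{\widehat P}(v)+\frac{t\|v\|^2}N.\tag{3}$$

The first is Bernstein's inequality. For the second, apply Bernstein's inequality to $(v-P_{s,a}v)^2$ and Hoeffding's inequality to $v$. Thus, with probability at least $1-\delta/3$,

$$\mathrm{Var}_P(V^\star)\lesssim\mathrm{Var}_{\widehat P}(V^\star)+\eta.\tag{4}$$

### 4.4 A $\Gamma$-absorbing MDP

Define the empirical action gap and the empirical suboptimality by

$$\Delta(s,a)=\widehat V(s)-r(s,a)-\gamma\widehat P_{s,a}\widehat V\ge0,\qquad\epsilon_\pi=\|\widehat V-\widehat V^\pi\|=\widehat T_\pi(\Delta).$$

For an absolute constant $C_1$ chosen below, put

$$\lambda=C_1L^2,\qquad\tau=C_1L\theta\eta,\qquad g=\big((\widehat P-P)(\widehat V-V^\star)-\tau\big)_+.$$

The vector $g$ measures overfitting beyond an allowance of $\tau$ per step. Let $\Phi$ be the optimal value for the kernel $\widehat P$ and the reward $g-\lambda\Delta$. An optimal policy of $\widehat M$ has zero gaps, so $0\le\Phi\le2H^2$.

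We take $C_0\ge C_1$, so that $\lambda\le N$. Before Section 4.6, implied constants depend on neither $C_0$ nor $C_1$.

The next lemma is the only place where locality is used. It applies the construction of Agarwal et al. (2020) to $K$ states at once.

**Lemma 6.** *With probability at least $1-\delta/3$, each of the vectors $u=V_B-V^\star$, $u=D_B$ and $u=\Phi$ satisfies, for all $w\ge\max\{\|u\|,1/N\}$,*

$$|(\widehat P-P)u|\lesssim\sqrt{\theta\,\mathrm{Var}_P(u)}+\theta w,\qquad\mathrm{Var}_P(u)\lesssim\mathrm{Var}_{\widehat P}(u)+\theta w^2.$$

*Proof.* The claims are trivial if $\theta=1$. Otherwise fix $(s,a)$ and condition on all samples at states outside $\Gamma=\Gamma(s)$. The samples at $(s,a)$ remain independent with law $P_{s,a}$.

For $x\in\mathbb R^\Gamma$, let $V_B[x]$ equal $x$ on $\Gamma$ and satisfy the Bellman equations of $\widehat P-E_B$ elsewhere. This is the optimal value when $\Gamma$ is absorbing with values $x$. It is determined by the conditioned samples. By contraction, it is $1$-Lipschitz in $x$, and it equals $V_B$ when $x=V_B|_\Gamma$. Define $\widehat V[x]$ in the same way.

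Outside $\Gamma$, the reward $g-\lambda\Delta$ is determined by the conditioned samples and $\widehat V$, and is $(2+2\lambda)$-Lipschitz in $\widehat V$. Substitute $\widehat V[x]$ in this reward, and make $\Gamma$ absorbing with values $x'$. The resulting optimal value is $H(2+2\lambda)$-Lipschitz in $x$ and $1$-Lipschitz in $x'$. It equals $\Phi$ when $x=\widehat V|_\Gamma$ and $x'=\Phi|_\Gamma$.

Each listed vector therefore has at most $2K$ parameters, with ranges and Lipschitz constants $N^{O(1)}$. Grids give a set of $e^{O(KL)}$ conditionally fixed vectors that approximates all of them within $N^{-2}$. Apply (3) to this set with $t=O(KL)$, and take a union bound over $(s,a)$. The approximation errors are absorbed because $N^{-2}\le\theta w$. ∎

From now on, assume (2), (4) and the conclusion of Lemma 6. The rest of the argument holds for every such data set.

**Lemma 7 (Stability).** *We have $\|\widehat V-V^\star\|\lesssim\sqrt{\eta H}$. For every block $B$ of size $m$ and every policy $\pi$,*

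$$\|D_B\|\lesssim\eta\sqrt{m/H},\qquad\widehat T_\pi\big(\mathrm{Var}_{\widehat P}(D_B)\big)\lesssim\frac mH\,\eta(\eta+\epsilon_\pi).\tag{5}$$

*Moreover, $h_z=\max_{B\in\mathcal B_{z,n}}|E_BV_B|$ satisfies $\widehat T(h_z)\lesssim\eta$ for every $z$.*

*Proof.* Put $x_B=\widehat T(E_BV_B)$. The vector $V_B$ is the optimal value for the kernel $\widehat P$ and the reward $r-\gamma E_BV_B$. Hence

$$\|D_B\|\le x_B,\qquad(I-\gamma\widehat P_\pi)V_B\ge r_\pi-|E_BV_B|_\pi.\tag{6}$$

Lemma 5 gives $\widehat T(\mathrm{Var}_{\widehat P}(V_B))\lesssim H(H+x_B)$.

For $B=[N']$, inequalities (2) and (4) now give $x_B\lesssim\sqrt{\eta(H+x_B)}+\eta$. Thus $x_B\lesssim\sqrt{\eta H}$, which proves the first claim. It also follows that the true and empirical variances of $V^\star$ both have $\widehat T$-total $O(H^2)$.

For a general block, Lemma 6 applied to $V_B-V^\star$ gives

$$\mathrm{Var}_P(V_B)\lesssim\mathrm{Var}_P(V^\star)+\mathrm{Var}_{\widehat P}(V^\star)+\mathrm{Var}_{\widehat P}(V_B)+\theta(x_B^2+\eta H).$$

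By (1), we get $\widehat T(\mathrm{Var}_P(V_B))\lesssim H(H+x_B+\theta x_B^2)$. With $\mu=\eta m/N\le2\eta$, inequality (2) yields

$$x_B\lesssim\sqrt{\mu(H+x_B+\theta x_B^2)}+\eta.$$

Since $\mu\theta\le2/C_0$ is small, this implies $x_B\lesssim\sqrt{\mu H}+\eta$. This quantity is both $O(\eta\sqrt{m/H})$ and $O(\sqrt{\eta H})$. In particular, $\widehat T(\mathrm{Var}_P(V_B))\lesssim H^2$.

Subtracting $(I-\gamma\widehat P_\pi)\widehat V=r_\pi+\Delta_\pi$ from (6) gives

$$(I-\gamma\widehat P_\pi)D_B\ge-|E_BV_B|_\pi-\Delta_\pi.$$

Lemma 5 now proves (5).

Finally, fix $B_0\in\mathcal B_{z,n}$. Since $V_B=V_{B_0}-D_{B_0}+D_B$, Lemma 6 gives

$$\max_{B\in\mathcal B_{z,n}}\mathrm{Var}_P(V_B)\lesssim\mathrm{Var}_P(V_{B_0})+\sum_{B\in\mathcal B_{z,n}}\mathrm{Var}_{\widehat P}(D_B)+\theta\eta^2.$$

There are $O(N/H)$ blocks and $\epsilon_\pi\le H$. The right side therefore has $\widehat T$-total $O(H^2+N\eta)=O(LH^2)$. By (2),

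$$\widehat T(h_z)\lesssim\frac{\sqrt{nL\cdot LH^3}}N+\eta\lesssim\eta.\qquad∎$$

### 4.5 Overfitting along empirical trajectories

Stability alone permits a bias of $\eta$ at every step. We now show that, along trajectories of $\widehat M$, the main part of this bias has total only $\widetilde O(\eta)$. To profit from a sample later, the chain must remember having used it, and its state holds only $\log S$ bits.

Consider a family $X=(X_{z,B})$ indexed by $z\ne0$ and $B\in\mathcal B_{z,n}$. Let $B_z(i)$ be the block containing $i$. Write $X^\circ$ for the plain average of the family, and put

$$X_i=\mathbb E_zX_{z,B_z(i)},\qquad\bar X=\frac1N\sum_{i\le N}X_i.$$

**Lemma 8 (Limited memory).** *Let $f_1,\dots,f_N$ map states to states, and let $Q$ be the average of their transition matrices. Suppose the vectors $R_{z,B}$ satisfy $(I-\gamma Q)R_{z,B}\ge0$ and $R_{z,B}\le\omega$. Then*

$$b(s)=\frac1N\sum_{i\le N}(\bar R-R_i)(f_i(s))$$

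*satisfies $\|(I-\gamma Q)^{-1}b_+\|\lesssim L^2\omega$.*

*Proof.* **Step 1: a typical index has little influence.** For any family of numbers in $[0,\omega]$, we claim that

$$\bar X\le2X^\circ,\qquad\frac1N\sum_{i\le N}(X_i-\bar X)^2\le\frac{2\omega X^\circ}n.\tag{7}$$

The first bound follows from $N'\le2N$. For the second, put $y_i=X_i-\bar X$ for $i\le N$, put $y_i=0$ for dummies, and let $y(B)=\sum_{i\in B}y_i$. Since $\sum_iy_i=0$,

$$\sum_iy_i^2=\mathbb E_z\sum_BX_{z,B}\,y(B),\qquad\mathbb E_z\sum_By(B)^2=(1-p_0)\sum_iy_i^2.$$

Cauchy–Schwarz gives $\sum_iy_i^2\le\mathbb E_z\sum_BX_{z,B}^2\le(N'/n)\omega X^\circ$, proving (7).

**Step 2: the state correlates weakly with past indices.** Fix $s_0$ and run the chain $s_{t+1}=f_{i_t}(s_t)$, where the $i_t$ are independent and uniform on $[N]$. Let $\chi_t=\mathbf 1\{b(s_t)>0\}$.

Take a family $X$ of vectors with entries in $[0,\omega]$, and integers $1\le k\le v\le n$. For a state $x$, define

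$$Y(x)=\sum_{t=v-k}^{v-1}\chi_t(\bar X-X_{i_t})(x),\qquad\sigma(x)=2X^\circ(x)+\sqrt{2k\omega X^\circ(x)/n}\le4\omega.$$

If $\sigma(x)=0$, then $Y(x)=0$. Otherwise, by (7), the summands are martingale differences bounded above by $\sigma(x)$, with conditional variances at most $\sigma(x)^2/k$. Using $e^y\le1+y+y^2$ for $y\le1$, we obtain $\mathbb Ee^{Y(x)/\sigma(x)}\le e$.

Since $(y-L)_+\le e^{y-L-1}$ and $e^L\ge Sn$, it follows that $\mathbb E(Y(x)-L\sigma(x))_+\le4\omega/(Sn)$. Summing over $x$ gives

$$\mathbb EY(s_v)\le L\,\mathbb E\sigma(s_v)+4\omega/n.\tag{8}$$

**Step 3: a dyadic decomposition of time.** For each member of the family $R$, put

$$d=(I-\gamma Q)R\ge0,\qquad R^{(k)}=\sum_{j<k}\gamma^jQ^jd.$$

Then $0\le R^{(k)}\le R\le\omega$.

Write the dyadic subintervals of $[0,n)$ of length at least two as $[v-k,v+k)$. For each $t<n$, the set $\{t+1,\dots,n-1\}$ is the disjoint union of the right halves of those intervals whose left half contains $t$. The Markov property therefore gives

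$$\gamma^{t+1}R(s_{t+1})=\mathbb E\Big[\gamma^nR(s_n)+\sum_{(v,k):\,v-k\le t<v}\gamma^vR^{(k)}(s_v)\ \Big|\ i_0,\dots,i_t\Big].$$

Substitute this into

$$\Sigma:=\mathbb E\sum_{t<n}\gamma^{t+1}b_+(s_t)=\mathbb E\sum_{t<n}\gamma^{t+1}\chi_t(\bar R-R_{i_t})(s_{t+1}).$$

The substitution is valid because $\chi_t(\bar R-R_{i_t})$ is linear in the family, with coefficients determined by $i_0,\dots,i_t$. It writes $\Sigma$ as a sum of $n$ terms $\gamma^v\mathbb EY(s_v)$. Each dyadic interval contributes one term, with $X=R^{(k)}$. The last term has $v=k=n$ and $X=R$.

For fixed $k<n$, the $n/(2k)$ right halves are disjoint. Hence

$$\sum_v\gamma^v\,\mathbb E(R^{(k)})^\circ(s_v)\le R^\circ(s_0)\le\omega.$$

Cauchy–Schwarz then gives $\sum_v\gamma^v\mathbb E\sigma(s_v)\le3\omega$. By (8),

$$\Sigma\le L(3\log_2n+4)\omega+4\omega\lesssim L^2\omega.$$

This holds for every $s_0$. Since $\gamma\ge1/2$ and $\gamma^n\le1/e$, summing over consecutive windows of length $n$ proves the lemma. ∎

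**Proposition 9.** *For a large enough absolute constant $C_1$, every policy $\pi$ satisfies*

$$\widehat T_\pi(g)\le\tfrac\lambda2(\eta+\epsilon_\pi).$$

*Proof.* For each $i$ and $z$, telescope $\widehat V-V^\star$ through the values $V_B$ of the nested blocks containing $i$. Multiply by $(F_i-P)/N$, sum over $i\le N$, and average over $z$. With $V_i=\mathbb E_zV_{B_z(i)}$ and $\bar V=\frac1N\sum_{i\le N}V_i$, this gives

$$(\widehat P-P)(\widehat V-V^\star)=\mathbb E_z\sum_{m<N'}\sum_{B\in\mathcal B_{z,m}}E_B(V_B-V_{B'})+(\widehat P-P)(\widehat V-\bar V)+b,\tag{9}$$

where $b=\frac1N\sum_{i\le N}F_i(\bar V-V_i)$. We bound the three terms in turn.

*First term.* Let $W_B=\mathrm{Var}_{\widehat P}(D_B)+\mathrm{Var}_{\widehat P}(D_{B'})$. Lemmas 6 and 7 give

$$\mathrm{Var}_P(V_B-V_{B'})\lesssim W_B+\theta\eta^2m/H.$$

There are at most $2N/m$ blocks in $\mathcal B_{z,m}$. By (2) and $m\ge H$,

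$$\begin{aligned}\sum_B|E_B(V_B-V_{B'})|&\lesssim\operatorname{avg}_B\sqrt{\frac{LW_B}m}+\eta\sqrt{\frac{L\theta}H}+\frac{L\eta}{\sqrt{mH}}\\&\lesssim\operatorname{avg}_B\sqrt{\frac{LW_B}m}+\frac{L\eta}H+\theta\eta.\end{aligned}$$

By (5), the first two summands in the last line have $\widehat T_\pi$-total $O(L(\eta+\epsilon_\pi))$. There are $O(L)$ values of $m$.

*Second term.* The vector $\widehat V-\bar V$ is a convex combination of the vectors $-D_B$ for blocks of size $n$. For each such block, Lemma 6 gives

$$|(\widehat P-P)D_B|\lesssim\sqrt{\theta\,\mathrm{Var}_{\widehat P}(D_B)}+\theta\eta\lesssim\mathrm{Var}_{\widehat P}(D_B)/\eta+\theta\eta.$$

By (5), the first summand on the right has $\widehat T_\pi$-total $O(\eta+\epsilon_\pi)$.

*Third term.* Take $f_i(s)=F_i(s,\pi(s))$ and

$$R_{z,B}=V_B-\widehat V^\pi+(I-\gamma\widehat P_\pi)^{-1}(h_z)_\pi.$$

By (6), $(I-\gamma\widehat P_\pi)R_{z,B}\ge0$. By Lemma 7, $R_{z,B}\lesssim\eta+\epsilon_\pi$. The difference $R_i-V_i$ does not depend on $i$, so the vector defined in Lemma 8 is $b_\pi$. Hence $\widehat T_\pi(b_+)\lesssim L^2(\eta+\epsilon_\pi)$.

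Altogether, (9) is at most $O(L\theta\eta)$ plus a nonnegative vector with $\widehat T_\pi$-total $O(L^2(\eta+\epsilon_\pi))$. Choose $C_1$ to exceed twice both constants. ∎

### 4.6 The proof of Theorem 2

It remains to pass from empirical trajectories to true ones.

We first bound $\Phi$. Let $\pi'$ be an optimal policy for the MDP defining $\Phi$. Then

$$0\le\Phi=(I-\gamma\widehat P_{\pi'})^{-1}g_{\pi'}-\lambda(\widehat V-\widehat V^{\pi'}).$$

By Proposition 9, $\lambda\epsilon_{\pi'}\le\widehat T_{\pi'}(g)\le\frac\lambda2(\eta+\epsilon_{\pi'})$. Hence $\epsilon_{\pi'}\le\eta$ and

$$0\le\Phi\le w:=\lambda\eta.$$

Now let $\pi$ satisfy $\epsilon_\pi\le\epsilon_{\rm opt}$, so that $\Delta_\pi\le\epsilon_{\rm opt}$. The Bellman inequality for $\Phi$ gives

$$(I-\gamma P_\pi)\Phi\ge g_\pi-\lambda\epsilon_{\rm opt}-|(\widehat P-P)\Phi|_\pi.$$

Put $y=T_\pi((\widehat P-P)\Phi)$. Applying $(I-\gamma P_\pi)^{-1}$ gives the first bound below, and Lemma 5 gives the second:

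$$T_\pi(g)\le w+\lambda H\epsilon_{\rm opt}+y,\qquad T_\pi(\mathrm{Var}_P(\Phi))\le8w(w+\lambda H\epsilon_{\rm opt}+y).$$

Lemma 6 implies $|(\widehat P-P)\Phi|\le\mathrm{Var}_P(\Phi)/(16w)+O(\theta w)$. Therefore

$$y\le\tfrac12(w+\lambda H\epsilon_{\rm opt}+y)+O(\theta Hw).$$

Solving for $y$, we obtain

$$T_\pi(g)\lesssim\lambda\eta(1+\theta H)+\lambda H\epsilon_{\rm opt}.\tag{10}$$

Finally,

$$\begin{aligned}\widehat V-V^\pi&=(I-\gamma P_\pi)^{-1}\big[\Delta+\gamma(\widehat P-P)\widehat V\big]_\pi\\&\le H\epsilon_{\rm opt}+T_\pi\big((\widehat P-P)V^\star\big)+H\tau+T_\pi(g).\end{aligned}$$

Since $(I-\gamma P_\pi)V^\star\ge0$, Lemma 5 and (2) give $T_\pi((\widehat P-P)V^\star)\lesssim\sqrt{\eta H}$. Lemma 7 gives the same bound for $\|V^\star-\widehat V\|$. Together with (10),

$$\|V^\star-V^\pi\|\lesssim\sqrt{\eta H}+L^2\eta(1+\theta H)+L^2H\epsilon_{\rm opt}.$$

Substituting $\eta=LH^2/N$ and $\theta\le L\min\{1,K/N\}$ proves Theorem 2. ∎

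## 5 Conclusion

Up to logarithms, the plug-in guarantee of Agarwal, Kakade and Yang needs no independence across states when $\epsilon\le1$. For larger $\epsilon$, it tolerates sharing among about $(H/\epsilon)^3$ states and no more. The estimate of the optimal value stays accurate past this threshold, while the policy overfits.

Two questions remain. We have not optimized the logarithmic factors. Also, the examples behind Theorem 1 use many independently sampled states in addition to the $K$ coupled ones. When one seed is shared by all states and $S\ll N$, Theorem 2 applies with $K=S$, but we do not know whether it is tight in that case.
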